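\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{How Far the Ray Condition for Transmission-Constrained Consensus Can Be Relaxed When Constraints Depend Only on the Sender}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the transmission-constrained consensus model of Wang and Su, distorted transmissions lie between the identity and two rays of negative slopes $k_1,k_2$, and the consensus condition is $k_1k_2\le1$. This paper asks how far the constant $1$ can be raised on a given strongly connected network without self-loops. If each link may have its own constraint, it cannot be raised on any network. If constraints depend only on the sender, the best constant is an invariant $\kappa$ of the weighted network. We prove that $\kappa\ge1/\lambda$ for a spectral constant $\lambda$, determine exactly when $\kappa>1$, and show that $\kappa$ is at most the largest in-degree when every agent weighs its neighbors equally. These bounds coincide on complete graphs and Paley tournaments. For undirected networks, we obtain a necessary and sufficient condition for each pair of slopes and an exact formula for $\kappa$. The number $\kappa+1$ then lies between the normalized Hoffman bound and the fractional chromatic number. Finally, computing $\kappa$ is NP-hard. On undirected networks of $n$ agents, $1/\lambda$ approximates $\kappa$ within a factor $\sqrt n$, and under the planted clique conjecture no polynomial-time algorithm achieves a smaller exponent.
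\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} consensus protocol is only as good as the information that its agents exchange. Saturation, sensor faults and deliberate concealment all make a transmitted value differ from the state that it represents. It is therefore useful to know how much distortion a network can absorb.

Several models address this question. In interval consensus, each agent saturates its state before sending it \cite{fontan}. Nonlinearities that preserve signs are treated in \cite{wei}, and sector-bounded functions of relative states in \cite{zelazo}. For a common nondecreasing signal function on an undirected graph, Couthures et al.\ found a sharp threshold governed by the second largest eigenvalue of the normalized adjacency matrix \cite{couthures1,couthures2}. At the other end of the spectrum, the least eigenvalue governs the onset of disagreement in nonlinear opinion dynamics \cite{bizyaeva}.

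The closest work is that of Wang and Su \cite{wangsu}. Their constraints may be discontinuous and nonmonotone, and may reverse the sign of a state. Reversals are bounded by two rays with slopes $k_1,k_2<0$, and their Theorem~2 gives $k_1k_2\le1$ as the condition for consensus on all strongly connected networks. Only the product matters, so one ray may be arbitrarily steep if the other is flat enough. Classical absolute stability tests, such as the circle and Popov criteria \cite{khalil}, do not see this effect when applied to one sector containing both rays, since they then bound $\max\{|k_1|,|k_2|\}$.

The necessity argument in \cite{wangsu} is free to choose the network and a separate constraint on each link. In this work the network is given, and each agent sends the same distorted value to all its receivers, as in \cite{fontan} and in Examples~2 and~3 of \cite{wangsu}. We call the best constant that can then replace $1$ the \textbf{ray margin} $\kappa$. For strongly connected networks of $n$ agents without self-loops, the contributions are as follows.
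\begin{enumerate}
\item On every such network, directed or not, $\kappa\ge1/\lambda$, where $\lambda\in[1/(n-1),1]$ is a spectral constant. A connectivity test decides whether $\kappa>1$.
\item If every agent weighs its neighbors equally, $\kappa$ is at most the largest in-degree $d$, and this is attained. For arbitrary weights and equal slopes, no network tolerates a slope of modulus above $\min\{n-1,e(d+1)-1\}$.
\item For undirected networks, the set of tolerated slopes and the margin are determined exactly. We show that
\[
1/\lambda\le\kappa\le\min\{\lambda^{-2},\chi_f-1\},
\]
where $\chi_f$ is the fractional chromatic number. On a perfect graph with clique number $\omega$, the supremum of the margin over all symmetric weights is $\omega-1$.
\item Almost every undirected graph, with unit weights, has margin of order $n/\log n$, although $1/\lambda$ has order $\sqrt n$. Computing the margin is NP-hard, and approximating it within $n^{1/2-\epsilon}$ would refute the planted clique conjecture.
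\end{enumerate}

Section II sets up the problem, Section III states the results, and Section IV computes examples. Section V closes with the question that remains open. The proofs are in the appendices.

\section{Preliminaries}
\subsection{Graph Theory}
Let $\mathbf N=\{1,\dots,n\}$, $n\ge2$. A network is a nonnegative matrix $\A=[a_{ij}]$, where $a_{ij}>0$ means that agent $i$ receives from agent $j$. Put $\mathcal N_i=\{j:a_{ij}>0\}$, $d=\max_i|\mathcal N_i|$, $\alpha_i=\sum_ja_{ij}$, $D=\diag(\alpha_i)$ and $P=D^{-1}\A$. The network is \emph{undirected} if $\A$ is symmetric. The following assumption is in force throughout.

\begin{assumption}\label{as:graph}
The network is strongly connected, and $a_{ii}=0$ for all $i$.
\end{assumption}

Let $\pi$ be the positive probability vector with $\pi^TP=\pi^T$, and write $\pi(I)=\sum_{i\in I}\pi_i$. For an undirected network, $\pi_i$ is proportional to $\alpha_i$. A set of agents is \emph{independent} if no link joins two of its members. We write $\omega,\chi_v,\chi_f$ for the clique number, the vector chromatic number and the fractional chromatic number of an undirected graph. They satisfy $\omega\le\chi_v\le\chi_f\le n$, and $\omega=\chi_f$ for perfect graphs.

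\subsection{Problem Statement}
We study the system of \cite{wangsu} with sender-dependent constraints,
\begin{equation}\label{eq:sys}
\dot x_i=\sum_{j\in\mathcal N_i}a_{ij}\big[f_j(x_j)-x_i\big],\qquad i\in\mathbf N.
\end{equation}
A solution is a locally absolutely continuous function on $[0,\infty)$ that satisfies \eqref{eq:sys} almost everywhere. Uniqueness is not assumed. Translate the common endpoint of the rays to the origin, and put $p=-k_1>0$ and $q=-k_2>0$.

\begin{definition}
A piecewise continuous function $f$ is \emph{$(p,q)$-admissible} if
\begin{equation}\label{eq:sector}
\begin{aligned}
s\le f(s)&\le-ps &&\text{for }s\le0,\\
-qs\le f(s)&\le s &&\text{for }s\ge0.
\end{aligned}
\end{equation}
The network \emph{tolerates} $(p,q)$ if, for all $(p,q)$-admissible $f_1,\dots,f_n$, every solution of \eqref{eq:sys} converges to a point $c\one$. Its \textbf{ray margin} is
\[
\kappa=\inf\{pq:\text{the network does not tolerate }(p,q)\}.
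\]
\end{definition}

\begin{remark}\label{re:class}
The hypotheses of \cite[Theorem 2]{wangsu} imply \eqref{eq:sector}, so our sufficient conditions apply to the sender-dependent constraints considered there. Our obstructions also lie in that class. Each is an equilibrium $x=Py$ with $x\notin\mathbb R\one$ and $y_j=f_j(x_j)$. It persists if $f_j(s)$ is replaced by $(y_j/x_j)s$ where $sx_j>0$ and by $0$ elsewhere. Since $y\ne x$, one of these continuous functions has no fixed point except $0$. After any increase of $p$ and $q$, they satisfy Assumptions 1--4 of \cite{wangsu} with consensus zone $\{0\}$.
\end{remark}

\subsection{Motivating Examples}
\subsubsection{Link-Dependent Constraints}
If every link has its own constraint, no network admits a constant larger than $1$. Indeed, let $pq=1$, $x_1=1$ and $x_j=-q$ for $j\ne1$. Use $-q\max\{s,0\}$ on links leaving agent $1$, use $p\max\{-s,0\}$ on links entering it, and use the identity elsewhere. Every agent then receives its own state on every link, so $x$ is an equilibrium. This example needs a sender to tell different receivers different things.

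\subsubsection{The Endpoint}
We use strict inequalities such as $pq<\kappa$ because the endpoint can fail, even under the strict ray bounds of \cite{wangsu}. Take $n=2$ and $a_{12}=a_{21}=1$. Let $f_1(s)=-1$ for $s>1$ and $f_2(s)=1$ for $s<-1$, and let both functions vanish elsewhere. Assumptions 1--4 of \cite{wangsu} hold with $k_1=k_2=-1$, yet $x_1=-x_2=1+e^{-t}$ is a solution. Thus the case $k_1k_2=1$ of \cite[Theorem 2]{wangsu} needs an extra hypothesis when constraints are discontinuous. No result of \cite{wangsu} is used in our proofs.

\subsection{Notations and Some Definitions}
Write $s^\pm=\max\{\pm s,0\}$, entrywise for vectors, and
\[
\ip{x}{y}=\sum_i\pi_ix_iy_i,\qquad\|x\|^2=\ip xx.
\]
By Jensen's inequality, $\|Px\|\le\|x\|$. The unweighted norms are $|x|_1$ and $|x|_2$.

\begin{definition}
The \emph{spectral constant} $\lambda$ is the least number $\ell\ge0$ such that
\begin{equation}\label{eq:lambda}
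\ip{P\xi-\xi}{P\xi+\ell\xi}\le0\quad\text{for all }\xi\in\mathbb R^n.
\end{equation}
\end{definition}

Condition \eqref{eq:lambda} says that $P-\frac{1-\ell}2I$ has operator norm at most $\frac{1+\ell}2$. It holds for $\ell=1$, and the least $\ell$ is found from a symmetric generalized eigenvalue problem. Every eigenvalue of $P$ has real part at least $-\lambda$, and $P$ has trace zero, so $1/(n-1)\le\lambda\le1$. For an undirected network, $P$ is self-adjoint and $-\lambda$ is its least eigenvalue. Then $1+1/\lambda$ is the normalized form of Hoffman's lower bound on the chromatic number \cite{hoffman}.

\section{Main Results}
\subsection{Directed Networks: Relaxing the Ray Condition}
The first theorem replaces the constant $1$ by $1/\lambda$, however different the two slopes are.

\begin{theorem}\label{th:lower}
The network tolerates $(p,q)$ if
\begin{equation}\label{eq:cond}
\lambda pq<1+(1-\lambda)\min\{p,q\}.
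\end{equation}
In particular, $\kappa\ge1/\lambda$. Under \eqref{eq:cond}, the consensus value $c$ satisfies $f_j(c)=c$ for every $f_j$ that is continuous at $c$.
\end{theorem}

Under Assumption 4 of \cite{wangsu}, the last statement places $c$ in the consensus zone. For $p=q$, condition \eqref{eq:cond} reads $p<1/\lambda$, which is a test of circle--Popov type. The new content is the case $p>1/\lambda$, where one ray leaves that sector.

Let $\mathcal H$ be the undirected graph on $\mathbf N$ in which two agents are adjacent if they belong to a common set $\mathcal N_i$.

\begin{corollary}\label{co:strict}
If $\mathcal H$ is connected, then $\kappa>1$. Otherwise $\kappa=1$.
\end{corollary}

For an undirected network, this says that the ray condition can be relaxed exactly when the graph is not bipartite.

\subsection{Directed Networks: Limits to the Relaxation}
\begin{theorem}\label{th:upper}
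\leavevmode
\begin{enumerate}
\item If $m$ is an agent that maximizes $\pi_m$, then
\[
\kappa\le\max_{j\in\mathcal N_m}\alpha_m/a_{mj}.
\]
In particular, $\kappa\le d$ if each agent gives equal weights to its neighbors.
\item For arbitrary weights, put $k_0=\min\{n-1,e(d+1)-1\}$. For every $k>k_0$, there are linear constraints with slopes in $[-k,1]$ for which \eqref{eq:sys} has an equilibrium outside $\mathbb R\one$. Hence $\kappa\le k_0^2$.
\end{enumerate}
\end{theorem}

Examples \ref{ex:complete} and \ref{ex:paley} attain the first bound. Example \ref{ex:complete} also shows that the slope bound $n-1$ in the second part cannot be lowered.

\subsection{Undirected Networks: The Exact Margin}
For an undirected network, define
\begin{align}
\mu(p,q)&=\max_{z\ne0}\frac{-\ip z{Pz}}{\|z^+\|^2/p+\|z^-\|^2/q},\label{eq:mu}\\
\beta&=\max_{u,v}\Big\{\ip u{Pv}-\sqrt{\ip u{Pu}\ip v{Pv}}\Big\},\label{eq:beta}
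\end{align}
where $u,v$ range over nonnegative vectors with disjoint supports and $\|u\|=\|v\|=1$.

\begin{theorem}\label{th:exact}
An undirected network tolerates $(p,q)$ if and only if $\mu(p,q)<1$, and
\[
\kappa=\beta^{-2}.
\]
If $\mu(p,q)>1$, then one continuous $(p,q)$-admissible function, used by all agents, produces a locally exponentially stable equilibrium outside $\mathbb R\one$.
\end{theorem}

The next theorem links the margin to graph coloring.

\begin{theorem}\label{th:color}
For an undirected network,
\[
1/\lambda\le\kappa\le\min\{\lambda^{-2},\chi_f-1\}.
\]
Every nonempty independent set $I$ satisfies
\begin{equation}\label{eq:indep}
\kappa\le1/\pi(I)-1.
\end{equation}
Moreover, $\kappa=1/\lambda$ if and only if some independent set has $\pi(I)=\lambda/(1+\lambda)$.
\end{theorem}

For a connected graph $G$, let $\kappa^*(G)$ be the supremum of $\kappa$ over all positive symmetric weights on its edges.

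\begin{corollary}\label{co:design}
For every connected graph $G$,
\[
\chi_v-1\le\kappa^*(G)\le\min\{(\chi_v-1)^2,\chi_f-1\}.
\]
In particular, $\kappa^*(G)=\omega-1$ if $G$ is perfect, and $\kappa^*(G)\le3$ if $G$ is planar.
\end{corollary}

\subsection{Undirected Networks: Typical Size and Complexity}
On most graphs, the coloring bound has the right order and the spectral bound does not.

\begin{theorem}\label{th:random}
For the random graph $G(n,1/2)$ with unit weights, with probability tending to one,
\[
\kappa=\Theta(n/\log n)\quad\text{and}\quad1/\lambda=\Theta(\sqrt n).
\]
\end{theorem}

Theorem \ref{th:color} gives $\lambda\kappa\le\sqrt\kappa\le\sqrt{n-1}$. Thus $1/\lambda$ approximates the margin of any undirected network within a factor $\sqrt n$. The last theorem limits what other efficient tests can do.

\begin{theorem}\label{th:hard}
\leavevmode
\begin{enumerate}
\item It is NP-hard to decide whether an undirected network with integer weights has $\kappa\le2$.
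\item Let $0<\epsilon<1/2$. Suppose that a polynomial-time algorithm returns a number in $[\kappa n^{-1/2+\epsilon},\kappa]$ for every undirected network with unit weights. Then a polynomial-time test distinguishes, with error tending to zero, $G(n,1/2)$ from the same model with a planted clique of size $\lceil n^{(1-\epsilon)/2}\rceil$.
\end{enumerate}
\end{theorem}

The planted clique conjecture asserts that no such test exists; see \cite{barak}.

\section{Examples}
\begin{example}\label{ex:source}
Consider the two five-agent networks of \cite[Section IV]{wangsu}. The neighbor sets of $\A_1$ include $\{3,4,5\}$ and $\{1,2,3\}$, so $\mathcal H$ is connected and $\kappa>1$. Those of $\A_2$ are $\{2,3\},\{5\},\{2,4\},\{1\},\{1\}$. Here $\mathcal H$ has three components, and $\kappa=1$.
\end{example}

\begin{example}\label{ex:complete}
The complete graph with unit weights has $\lambda=1/(n-1)$ and $\kappa=n-1$. This is the largest margin among networks that are undirected or have equal weights in each row. Condition \eqref{eq:cond} becomes
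\[
pq<n-1+(n-2)\min\{p,q\},
\]
and it is also necessary. To see this, assume by symmetry that $q\le p$. If the condition fails, decrease $p$ until $pq=n-1+(n-2)q$. Then $x=(-q,1,\dots,1)^T$ is an equilibrium for the common constraint $ps^--qs^+$.
\end{example}

\begin{example}\label{ex:paley}
Let $n\equiv3\pmod4$ be prime, and let $a_{ij}=1$ if $j-i$ is a nonzero square modulo $n$, with $a_{ij}=0$ otherwise. In this Paley tournament no link is reciprocated, and $d=(n-1)/2$. On $\one^\perp$, we have $\A+\A^T=-I$ and $\A^T\A=\frac{d+1}2I$. For $\xi\perp\one$, the left side of \eqref{eq:lambda} is therefore
\[
\frac{2d+1}{2d}\Big(\frac1d-\ell\Big)\|\xi\|^2.
\]
Adding a constant to $\xi$ does not change it. So $\lambda=1/d$, and Theorems \ref{th:lower} and \ref{th:upper} give $\kappa=d$.
\end{example}

\begin{example}
The five-cycle with unit weights has $\kappa=4/3$. Indeed, the edges between two disjoint sets lie in a path on five vertices, so $\ip u{Pv}\le\cos(\pi/6)$ in \eqref{eq:beta}. Take $u$ and $v$ to be the normalized restrictions of the Perron vector of that path to its two color classes. Equality then holds, and the smaller class is independent in the cycle, so $\beta=\sqrt3/2$. The margin lies strictly between $1/\lambda=\sqrt5-1$ and $\chi_f-1=3/2$.
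\end{example}

\section{Conclusion}
With sender-dependent constraints, the constant in the ray condition is a property of the network. It is given exactly by \eqref{eq:beta} for undirected networks. For networks that are undirected or have equal weights in each row, its largest value on $n$ agents is $n-1$. For arbitrarily weighted directed networks, we have shown only that the largest value lies between $n-1$ and $(n-1)^2$, and we leave its order open.

\appendices
\section{Proofs of Theorem \ref{th:lower} and Corollary \ref{co:strict}}
\subsection{Technical Lemmas}
Fix $(p,q)$-admissible constraints and a solution $x$. Put $y_i=f_i(x_i)$ and $w=Py$, so that $\dot x=D(w-x)$. Decompose $y=r+u-v$, where
\begin{itemize}
\item $r_i=y_i$ if $x_iy_i\ge0$;
\item $u_i=y_i$ if $x_i<0<y_i$;
\item $v_i=-y_i$ if $y_i<0<x_i$;
\end{itemize}
and all other entries are zero. By \eqref{eq:sector}, $r_i$ lies between $0$ and $x_i$, and
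\begin{equation}\label{eq:uv}
0\le u_i\le px_i^-,\qquad0\le v_i\le qx_i^+.
\end{equation}
For locally bounded Borel functions $g_i$, define
\[
V_g(x)=\sum_i\frac{\pi_i}{\alpha_i}\int_0^{x_i}g_i(s)\,ds.
\]
By the change of variables formula for absolutely continuous functions, $V_g(x(t))$ is locally absolutely continuous, and almost everywhere
\begin{equation}\label{eq:chain}
\dot V_g=\sum_i\pi_ig_i(x_i)(w_i-x_i).
\end{equation}

Let $T(s,\zeta)=(s-\zeta)(s+\lambda\zeta)$. By \eqref{eq:lambda},
\begin{equation}\label{eq:Tsum}
\sum_i\pi_iT\big((P\xi)_i,\xi_i\big)\le0\quad\text{for all }\xi.
\end{equation}
We also use the identity
\begin{multline}\label{eq:taylor}
[2s-(1-\lambda)\zeta](s'-s)\\
=T(s',\zeta)-T(s,\zeta)-(s'-s)^2,
\end{multline}
and three elementary facts:
\begin{itemize}
\item[(T1)] $T(s,\zeta)\ge0$ if $\zeta$ lies between $0$ and $s$.
\item[(T2)] $T(-s,-\zeta)=T(s,\zeta)$, and for $\zeta\ge0$ the function $T(\cdot,\zeta)$ decreases on $(-\infty,0]$.
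\item[(T3)] $T(s,\zeta)\ge-(1+\lambda)^2\zeta^2/4$.
\end{itemize}

\begin{lemma}\label{le:V1}
Let $V_1=V_g$ with $g_i(s)=2s-(1-\lambda)f_i(s)$. Then $V_1(x)\ge\frac12\sum_i\pi_ix_i^2/\alpha_i$, the map $c\mapsto V_1(c\one)$ is strictly monotone on each half-line from $0$, and
\begin{equation}\label{eq:V1}
\dot V_1\le-\|w-x\|^2-\sum_i\pi_iT(x_i,y_i).
\end{equation}
\end{lemma}
\begin{proof}
For $s\ne0$ we have $f_i(s)/s\le1$, so $g_i(s)/s\ge1+\lambda$. This gives the first two claims. For the third, insert \eqref{eq:taylor} with $(s,s',\zeta)=(x_i,w_i,y_i)$ into \eqref{eq:chain}, and apply \eqref{eq:Tsum} to $\xi=y$.
\end{proof}

The next lemma reduces consensus to a bound on the sign-reversed transmissions.

\begin{lemma}\label{le:L2}
If $u,v\in L^2(0,\infty)$, then $x(t)\to c\one$ for some $c$. Moreover, $f_j(c)=c$ whenever $f_j$ is continuous at $c$.
\end{lemma}
\begin{proof}
Write
\[
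T(x_i,y_i)=(x_i-y_i)^2+(1+\lambda)y_i(x_i-y_i).
\]
The last term is nonnegative if $x_iy_i\ge0$, and it is always at least $-\frac12(x_i-y_i)^2-2y_i^2$. Thus \eqref{eq:V1} gives
\[
\dot V_1\le-\|w-x\|^2-\tfrac12\|x-y\|^2+2\|u\|^2+2\|v\|^2.
\]
It follows that $V_1$ has a finite limit, that $x$ is bounded, and that $w-x$ and $x-y$ belong to $L^2$. Hence
\[
(I-P)x=(x-w)+P(y-x)\in L^2.
\]
Since $\dot x$ is essentially bounded, $(I-P)x\to0$. The limit set of $x$ is therefore a compact connected subset of $\mathbb R\one$ on which $V_1$ is constant. By Lemma \ref{le:V1}, it is one point $c\one$. If $f_j$ is continuous at $c$, the $L^2$ function $x_j-y_j$ tends to $c-f_j(c)$, which must be zero.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
The substitution $x\mapsto-x$ interchanges $p$ and $q$, so assume $q\le p$. Then \eqref{eq:cond} implies $(\lambda q-1)(q+1)<0$, that is, $q<1/\lambda$.

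\emph{Step 1.} Put
\[
b_1=\frac{(1+p)(\lambda p-1)}{p^2},\qquad b_2=\frac{(1+q)(1-\lambda q)}{q^2}>0.
\]
If $u_i>0$, then \eqref{eq:uv} and (T2) give $T(x_i,y_i)\ge T(-u_i/p,u_i)=-b_1u_i^2$. Similarly, $T(x_i,y_i)\ge b_2v_i^2$ if $v_i>0$. All other terms are nonnegative by (T1). Hence
\begin{equation}\label{eq:first}
\dot V_1\le b_1\|u\|^2-b_2\|v\|^2.
\end{equation}
If $p<1/\lambda$, then $b_1<0$, so $u,v\in L^2$ and Lemma \ref{le:L2} applies. From now on, let $p\ge1/\lambda$, so that $b_1\ge0$.

\emph{Step 2.} We bound $u$ in terms of $v$ by applying \eqref{eq:Tsum} to a second vector. Put $\tau=(1-\lambda)/(2\lambda p)\in[0,1)$ and
\[
\phi_i(s)=\begin{cases}\tau f_i(s),&\text{if }s<0<f_i(s),\\ \min\{f_i(s),0\},&\text{otherwise.}\end{cases}
\]
Let $\xi_i=\phi_i(x_i)$ and $\eta=P\xi$. Since $\xi\le y$ and $P$ is nonnegative, $\eta\le w$.

Let $V_2=V_g$, where $g_i(s)=2s-(1-\lambda)\phi_i(s)$ for $s<0$ and $g_i(s)=0$ for $s\ge0$. For $s<0$ we have $\phi_i(s)\ge s$, so $g_i(s)<0$. Thus $V_2\ge0$.

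Suppose $x_i<0$. By $\eta\le w$ and \eqref{eq:taylor},
\begin{align*}
g_i(x_i)(w_i-x_i)&\le g_i(x_i)(\eta_i-x_i)\\
&\le T(\eta_i,\xi_i)-T(x_i,\xi_i).
\end{align*}
If $u_i=0$, then $T(x_i,\xi_i)\ge0$ by (T1). If $u_i>0$, then by (T2),
\[
T(x_i,\xi_i)\ge T(-u_i/p,\tau u_i)=\frac{(1+\lambda)^2}{4\lambda p^2}u_i^2.
\]
Suppose instead $x_i\ge0$. Then $\xi_i=-v_i$, and (T3) gives
\[
g_i(x_i)(w_i-x_i)=0\le T(\eta_i,\xi_i)+\frac{(1+\lambda)^2}4v_i^2.
\]
Sum with weights $\pi_i$ and use \eqref{eq:Tsum}. For $W=4\lambda p^2V_2/(1+\lambda)^2$, we obtain
\begin{equation}\label{eq:second}
\dot W\le\lambda p^2\|v\|^2-\|u\|^2.
\end{equation}

\emph{Step 3.} Direct expansion gives
\[
q^2(b_2-\lambda p^2b_1)=(1+\lambda pq)\big[1+(1-\lambda)q-\lambda pq\big],
\]
which is positive by \eqref{eq:cond}. Choose $b>b_1$ with $\lambda p^2b<b_2$. By \eqref{eq:first} and \eqref{eq:second},
\[
\frac d{dt}(V_1+bW)\le-(b-b_1)\|u\|^2-(b_2-\lambda p^2b)\|v\|^2.
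\]
Since $V_1+bW\ge0$, we have $u,v\in L^2$. Lemma \ref{le:L2} completes the proof.
\end{proof}

\begin{remark}
The functions $V_g$ are of the classical Lur'e--Postnikov type \cite{khalil}. Step 2 uses the nonnegativity of $P$ in addition to its spectral bound, and this is what controls the steep ray.
\end{remark}

\subsection{Proof of Corollary \ref{co:strict}}
\begin{proof}
Equality in $\|P\xi\|\le\|\xi\|$ holds exactly when $\xi$ is constant on each $\mathcal N_i$. If $\mathcal H$ is connected, $P$ therefore has norm $\sigma<1$ on the invariant subspace $\one^\perp$. For $\xi\perp\one$ and $\ell=\sigma$, the left side of \eqref{eq:lambda} is at most
\[
\big[\sigma^2+(1-\sigma)\sigma-\sigma\big]\|\xi\|^2=0.
\]
It is unchanged when a constant is added to $\xi$. Hence $\lambda\le\sigma$ and $\kappa>1$.

If $\mathcal H$ is disconnected, choose a nonconstant $y\in\{-1,1\}^n$ that is constant on each $\mathcal N_i$. Then $x=Py\in\{-1,1\}^n$, and $x$ is nonconstant because $\pi^Tx=\pi^Ty$. It is an equilibrium for $f_j(s)=x_jy_js$. So $\kappa\le1$, while Theorem \ref{th:lower} gives $\kappa\ge1$.
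\end{proof}

\section{Proof of Theorem \ref{th:upper}}
\begin{proof}
\emph{Part 1.} Let $S=\mathcal N_m$, and let $\delta_m$ be the $m$th coordinate vector. Let $\Theta_q$ be diagonal, with entry $0$ at $m$, entries $-q$ on $S$, and entries $1$ elsewhere. The matrix $P\Theta_0$ is obtained from the irreducible matrix $P$ by setting some columns to zero, so its spectral radius is below $1$. For small $q\ge0$, we may therefore define
\[
x(q)=(I-P\Theta_q)^{-1}P\delta_m,\qquad y(q)=\delta_m+\Theta_qx(q).
\]
These vectors are continuous in $q$, with $x(0)\ge0$ and $x(q)=Py(q)$. In particular,
\[
x_m(q)=-q\gamma(q),\qquad\gamma(q):=\sum_{j\in S}P_{mj}x_j(q).
\]
At $q=0$, the identity $\pi^Tx=\pi^Ty$ reads $\sum_{j\in S}\pi_jx_j(0)=\pi_m$. Since $\pi_m$ is maximal, $\sum_{j\in S}x_j(0)\ge1$. Hence $\gamma(0)\ge\min_{j\in S}P_{mj}>0$.

For small $q>0$, put $p=1/(q\gamma(q))\ge q$. Take $f_m(s)=ps^-$, $f_j(s)=-qs$ for $j\in S$, and $f_j(s)=s$ otherwise. These functions are $(p,q)$-admissible and satisfy $f_j(x_j(q))=y_j(q)$. Thus $x(q)$ is an equilibrium, and it has entries of both signs. So $\kappa\le1/\gamma(q)$. Let $q\to0$.

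\emph{Part 2.} The function $F(\theta)=\det(I-P\diag\theta)$ is affine in each $\theta_j$, with $F(0)=1$ and $F(\one)=0$.

Suppose that $F(\theta)<0$ for some $\theta\in[-k,1]^n$. Then $F(\rho\theta)=0$ for some $\rho\in(0,1)$, so $x=P\diag(\rho\theta)x$ for some $x\ne0$. Every entry of $P(\rho\theta)$ is less than $1$, so $x\notin\mathbb R\one$. The constraints $f_j(s)=\rho\theta_js$ are then as required.

It remains to show that $F\ge0$ on $[-k,1]^n$ forces $k\le k_0$. Put $\varepsilon=1/(1+k)$. Under a measure $\mathbb P$, let the $\theta_j$ be independent, equal to $-k$ with probability $\varepsilon$ and to $1$ otherwise. They have mean zero, so $F$ has mean $F(0)=1$. Hence $d\mathbb Q=F\,d\mathbb P$ defines a probability measure. Since $F(\one)=0$, at least one of the events $E_i=\{\theta_i=-k\}$ occurs $\mathbb Q$-almost surely.

Integrating out a coordinate of $F$ amounts to setting it to zero. The marginal of $\mathbb Q$ on a set $J\subseteq\mathbf N$ therefore has density
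\[
F_J=\det(I-P_{JJ}\diag\theta_J)
\]
with respect to the marginal of $\mathbb P$. Let $J=\mathbf N\setminus(\mathcal N_i\cup\{i\})$. Row $i$ of $P$ vanishes on $J\cup\{i\}$, so $F_{J\cup\{i\}}=F_J$. Thus $\mathbb Q(E_i)=\varepsilon$, and under $\mathbb Q$ the event $E_i$ is independent of $\theta_J$.

The union bound now gives $n\varepsilon\ge1$, that is, $k\le n-1$. The Lov\'asz local lemma \cite[Corollary 5.1.2]{alon} states the following. If events have probability at most $\varepsilon$, each is mutually independent of all but at most $d$ of the others, and $e\varepsilon(d+1)\le1$, then with positive probability none occurs. Hence $e\varepsilon(d+1)>1$, that is, $k<e(d+1)-1$.
\end{proof}

\begin{remark}
Testing robust nonsingularity through the sign of a multiaffine determinant is classical, and so is the NP-hardness of that problem for general interval matrices \cite{poljak}. The measure $\mathbb Q$ is a determinantal process with a nonsymmetric kernel. One-dependent processes of this kind are studied in \cite{bdf}.
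\end{remark}

\section{Proofs of Theorems \ref{th:exact} and \ref{th:color} and Corollary \ref{co:design}}
\subsection{Proof of Theorem \ref{th:exact}}
\begin{proof}
Write $\mu=\mu(p,q)$ and $N(z)=\|z^+\|^2/p+\|z^-\|^2/q$.

\emph{Sufficiency.} Let $\mu<1$. In the notation of Appendix A, put $z=u-v$, so that $y=r+z$, $z^+=u$ and $z^-=v$. Let $V_3=V_g$ with $g_i(s)=|f_i(s)|\operatorname{sign}(s)$. Then $V_3\ge0$, and the vector with entries $g_i(x_i)$ is $r-z$. Since $P$ is self-adjoint, the mixed terms cancel:
\begin{align*}
\dot V_3&=\ip{r-z}{P(r+z)-x}\\
&=\ip r{Pr}-\ip rx-\ip z{Pz}+\ip zx.
\end{align*}
Now $\ip r{Pr}\le\|r\|^2\le\ip rx$, and \eqref{eq:uv} gives $\ip zx\le-N(z)$. Hence $\dot V_3\le-(1-\mu)N(z)$. So $u,v\in L^2$, and Lemma \ref{le:L2} gives consensus.

\emph{Necessity.} Let $\mu\ge1$, and let $z$ attain \eqref{eq:mu}. It has entries of both signs, since $\ip z{Pz}<0$. The $C^1$ function $\xi\mapsto\mu N(\xi)+\ip\xi{P\xi}$ is nonnegative and vanishes at $z$. Its gradient vanishes there, so
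\[
x:=Pz=-\mu\,(z^+/p-z^-/q).
\]
Thus $z_i=f(x_i)$ for the admissible function $f(s)=(ps^--qs^+)/\mu$. So $x$ is an equilibrium with entries of both signs.

If $\mu>1$, choose a continuous $\psi$ with $0\le\psi(s)/s\le\mu$ for $s\ne0$ and with $\psi\equiv x_i$ near each $x_i$. Then $f\circ\psi$ is admissible and has the same equilibrium, with Jacobian $-D$.

\emph{The margin.} Let $u,v$ now be as in \eqref{eq:beta}, and put
\begin{equation}\label{eq:abc}
a=\ip u{Pu},\qquad b=\ip u{Pv},\qquad c=\ip v{Pv}.
\end{equation}
Every vector with both signs has the form $z=su-s'v$ with $s,s'>0$, and
\[
\frac{-\ip z{Pz}}{2\|z^+\|\|z^-\|}=b-\frac12\Big(\frac s{s'}a+\frac{s'}sc\Big).
\]
The supremum over $s,s'$ is $b-\sqrt{ac}$. Hence
\begin{equation}\label{eq:geo}
\beta=\sup_{z^+\ne0,\ z^-\ne0}\frac{-\ip z{Pz}}{2\|z^+\|\|z^-\|}.
\end{equation}
We have $N(z)\ge2\|z^+\|\|z^-\|/\sqrt{pq}$, with equality when $p/q=\|z^+\|^2/\|z^-\|^2$. The supremum of $\mu(p,q)$ over $pq=K$ is therefore $\beta\sqrt K$, and $\kappa=\beta^{-2}$.
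\end{proof}

\begin{remark}
Weighted quotients such as \eqref{eq:mu} are a standard way to find points of the Fu\v c\'ik spectrum; see \cite{fucik} for that spectrum. An exact absolute stability test for symmetric networks with increasing sigmoids is given in \cite{forti}. Here the constraints need not be monotone, and the bound depends on the sign of the state.
\end{remark}

\subsection{Proof of Theorem \ref{th:color}}
\begin{proof}
The lower bound is Theorem \ref{th:lower}. Inserting an eigenvector for $-\lambda$ into \eqref{eq:geo} gives $\beta\ge\lambda$, so $\kappa\le\lambda^{-2}$.

Let $I$ be a nonempty independent set, and let $u,v$ be the normalized indicators of $I$ and its complement. In \eqref{eq:abc}, $a=0$ and
\begin{equation}\label{eq:bI}
b^2=\frac{\pi(I)}{1-\pi(I)}.
\end{equation}
This proves \eqref{eq:indep}. Averaging over an optimal fractional coloring yields an independent set with $\pi(I)\ge1/\chi_f$, so $\kappa\le\chi_f-1$. If $\pi(I)=\lambda/(1+\lambda)$, then \eqref{eq:indep} gives $\kappa=1/\lambda$.

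Conversely, let $\beta^2=\lambda$ and let $u,v$ attain \eqref{eq:beta}. The matrix $\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)$ is a compression of $P$, so its eigenvalues $m_1\ge m_2$ lie in $[-\lambda,1]$. Since $b>\sqrt{ac}$,
\[
\lambda=(b-\sqrt{ac})^2\le b^2-ac=-m_1m_2\le\lambda.
\]
Equality forces $ac=0$ and $m_1=1$. The latter means that $\one$ lies in the span of $u$ and $v$, which are therefore the normalized indicators of a set $I$ and its complement. By symmetry, assume $a=0$. Then $I$ is independent, and \eqref{eq:bI} with $b^2=\lambda$ gives $\pi(I)=\lambda/(1+\lambda)$.
\end{proof}

\subsection{Proof of Corollary \ref{co:design}}
\begin{proof}
It is known \cite{galtman,bilu} that $\chi_v-1$ is the maximum of $\lambda_{\max}(M)/|\lambda_{\min}(M)|$ over nonzero nonnegative symmetric matrices $M$ supported on the edges of $G$. By continuity, it is also the supremum over those $M$ that are positive on every edge.

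Given such an $M$, let $\varphi>0$ be its Perron vector and put $\A=\diag(\varphi)M\diag(\varphi)$. Then $P$ is similar to $M/\lambda_{\max}(M)$. Conversely, for any symmetric weights, $P$ is similar to $M=D^{-1/2}\A D^{-1/2}$. So the supremum of $1/\lambda$ over all weights is $\chi_v-1$, and Theorem \ref{th:color} gives the inequalities. The last claims follow from $\omega=\chi_v=\chi_f$ for perfect graphs and from the four color theorem.
\end{proof}

\section{Proofs of Theorems \ref{th:random} and \ref{th:hard}}
\subsection{Proof of Theorem \ref{th:random}}
\begin{proof}
Write $2\A=\one\one^T-Z$, where $Z$ has unit diagonal and independent uniform signs above it. With probability tending to one, the graph is connected, all degrees lie in $[n/3,2n/3]$, and some independent set $I$ has at least $\log_2n$ vertices \cite{alon}. Also, $\lambda_{\min}(\A)=-(1+o(1))\sqrt n$, by the semicircle law and \cite{furedi}. The degree bounds then give $\lambda=\Theta(n^{-1/2})$. They also give $\pi(I)\ge|I|/(2n)$, so $\kappa=O(n/\log n)$ by \eqref{eq:indep}.

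For the lower bound, recall that a $k\times k$ principal submatrix of $Z-I$ has Euclidean operator norm at most $C_0(\sqrt k+h)$ with probability at least $1-4e^{-h^2}$, where $C_0$ is absolute \cite[Corollary 4.4.8]{vershynin}. Take $h^2=3k\ln n$ and a union bound over all subsets, and separately take $k=h^2=n$. With probability tending to one,
\[
|Z|_{\rm op}\le C\sqrt n,\qquad|Z_{SS}|_{\rm op}\le C\sqrt{|S|\ln n}\quad\text{for all }S,
\]
where $C$ is absolute.

Let $u\ge0$ with $|u|_2=1$, and put $k=\lceil|u|_1^2\rceil\le2|u|_1^2$. We use a standard decomposition from sparse recovery. Sort the entries of $u$ in decreasing order and split them into blocks $u^{(l)}$ of size $k$, the last possibly shorter. Then $|u^{(l+1)}|_2\le|u^{(l)}|_1/\sqrt k$, so $\sum_l|u^{(l)}|_2\le2$. Applying the submatrix bound to each pair of blocks gives
\begin{equation}\label{eq:Z}
u^TZu\le4C\sqrt{2k\ln n}\le8C|u|_1\sqrt{\ln n}.
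\end{equation}

Put $s_u=(u^TZu)^+/|u|_1^2\in[0,1]$, so that $2u^T\A u\ge|u|_1^2(1-s_u)$. Let $v$ be another nonnegative vector with $|v|_2=1$. Since $\sqrt{(1-s_u)(1-s_v)}\ge1-s_u-s_v$, \eqref{eq:Z} yields
\begin{align*}
&2\Big(u^T\A v-\sqrt{u^T\A u\cdot v^T\A v}\Big)\\
&\qquad\le-u^TZv+|u|_1|v|_1(s_u+s_v)\\
&\qquad\le C\sqrt n+8C\sqrt{\ln n}\,(|u|_1+|v|_1)\\
&\qquad\le17C\sqrt{n\ln n}.
\end{align*}
The normalization in \eqref{eq:beta} divides the bracket by $\sqrt{u^TDu\cdot v^TDv}\ge n/3$. Hence $\beta=O(\sqrt{\log n/n})$, and Theorem \ref{th:exact} gives $\kappa=\Omega(n/\log n)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:hard}}
\begin{proof}
\emph{Part 1.} Given a family of three-element sets, it is NP-complete to decide whether some set $I$ meets each of them in exactly one element. This is positive one-in-three satisfiability \cite[Problem LO4]{garey}.

We may assume that every element lies in a triple and that the family is connected. Indeed, to join the components of $i$ and $j$, add the triples $\{i,i_1,i_2\}$, $\{j,j_1,j_2\}$ and $\{i_2,j_2,l\}$ with five new elements. Every solution extends, by including $l$, excluding $i_2,j_2$, and choosing $i_1,j_1$ as needed.

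For $i\ne j$, let $a_{ij}$ count the triples containing both $i$ and $j$. Then $\alpha_i$ is twice the number of triples containing $i$, and
\[
z^T\big(\A+\tfrac12D\big)z=\sum_{\text{triples }B}\Big(\sum_{i\in B}z_i\Big)^2\ge0.
\]
So $\lambda\le1/2$ and $\kappa\ge1/\lambda\ge2$. An independent set $I$ meets each triple at most once, and $3\pi(I)$ is the fraction of triples that it meets. The solutions are thus exactly the independent sets with $\pi(I)=1/3$. If one exists, \eqref{eq:indep} gives $\kappa\le2$. Conversely, $\kappa\le2$ forces $\kappa=1/\lambda=2$, and Theorem \ref{th:color} supplies such a set.

\emph{Part 2.} Run the algorithm on the complement of the given graph. In both models, with probability tending to one, this complement is connected and has all degrees in $[n/3,2n/3]$. Without a planted clique, Theorem \ref{th:random} shows that the output is $\Omega(n^{1/2+\epsilon}/\log n)$. With one, the complement has an independent set $I$ of the planted size, and \eqref{eq:indep} bounds the output by $2n/|I|\le2n^{(1+\epsilon)/2}$. Comparing the output with this last number distinguishes the two models.
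\end{proof}

\end{document}
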